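# Approximate insensitizing controls for large perturbations and ensemble controllability of the cubic wave equation by a single control in dimensions 2 and 3

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 35L71, 93B05, 93B35, 93C20, 53D05.

**Abstract.** We consider the defocusing cubic wave equation with Dirichlet conditions in a bounded star-shaped Lipschitz domain of dimension 2 or 3. An additive control acts near the whole boundary or, if the domain is a polygon or a polyhedron, on an arbitrary nonempty open set. We prove that the following holds in every time beyond a threshold that depends only on the geometry. Given a ball of the energy space and a weakly sequentially continuous map $F$, one open-loop control sends every initial state $Y$ of the ball arbitrarily close to $F(Y)$ in $H^s\times H^{s-1}$, $s<1$. In particular, the whole ball can be sent close to a single target. The same control can make a weighted $L^2$ observation of the solution almost constant on the ball, with no geometric condition on the weight. The result fails for $s=1$. The time threshold is optimal for globally distributed controls in centrally symmetric convex domains. The proof combines resonant wave packets, a cancellation of the cubic term by impulses, and symplectic folding.

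## 1. Introduction

A control is computed from an initial state, and this state is never known exactly. J.-L. Lions [21] proposed to look for controls that make a given observation of the solution, a *sentinel*, insensitive to the error. His requirement is infinitesimal and concerns one scalar quantity. Behind it lies a stronger question: can one control, chosen without measuring anything, produce the desired final state for *all* initial states in a given ball?

We study this question for the equation

$$
\begin{cases}
y_{tt}-\Delta y+y^3=\xi+v&\text{in }Q_T=(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
(y,y_t)(0)=Y,
\end{cases}\tag{1.1}
$$

with the sentinel

$$
\Phi=\frac12\int_0^T\!\!\int_\Omega c\,y^2\,dx\,dt.\tag{1.2}
$$

The source $\xi$ is known, and the control $v$ acts on an open set $\omega\subset\Omega$. Of $Y$ we know only a bound in $H^1_0(\Omega)\times L^2(\Omega)$.

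For a linear equation the answer is negative, since the difference of two solutions does not depend on the control. For (1.1), the difference $w$ between any solution and a reference solution $y$ satisfies

$$
w_{tt}-\Delta w+3y^2w+3yw^2+w^3=0.\tag{1.3}
$$

We therefore face a nonlinear cascade system, with one controlled equation and a continuum of uncontrolled ones.

**An overview of earlier work**

Insensitizing controls for waves were studied by Dáger [12] and Tebou [25, 26]. Alabau-Boussouira [3], whose paper is our starting point, obtained exact insensitizing controls for the linear wave equation with possibly disjoint control and observation regions, both satisfying the Geometric Control Condition (GCC) of [4]. Her proof goes through a linear cascade system, and she raises the question of nonlinear ones. Cubic couplings between two equations are treated in [11, 28].

For the subcritical defocusing equation, Dehman, Lebeau and Zuazua [13] proved exact controllability from a neighbourhood of the boundary, in a time depending on the size of the data. See [17] for (GCC), and [8] for approximate controllability by saturation. In these works the control depends on the initial state.

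The control of a continuum of initial states by one input is called ensemble controllability. In finite dimension it has been studied by Agrachev and Sarychev [2]; see also [24]. Several states of a linear Schrödinger equation can be steered together by a bilinear control [9], but the flow then preserves distances. We know of no result for (1.1) in which one control serves a whole ball of the energy space.

**Results of this paper**

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded, Lipschitz and star-shaped. Let $\omega$ be a neighbourhood of $\partial\Omega$ in $\Omega$, or any nonempty open set if $\Omega$ is polyhedral. Theorem 3.3 states that, in every time beyond a geometric threshold, the dependence of the final state on the initial state can be prescribed among weakly sequentially continuous maps. The error is arbitrarily small in $H^s\times H^{s-1}$, $s<1$, uniformly on any energy ball. The dependence of $\Phi$ can be approximately prescribed at the same time, up to an additive constant.

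Without star-shapedness we obtain the statement on the final state, in a time that may depend on the data and the accuracy. These results are approximate, and we do not estimate the cost of the controls.

The proof has four parts.

1. With a globally distributed control, we produce impulses that are polynomial in $y$ and use them to cancel the cubic term. Placing a short free evolution between large impulses is a device from bilinear control [5, 6, 23].
2. We show that these impulses and a linear flow generate a dense set of maps. The generation of Hamiltonian flows from quadratic terms and one cubic term follows an idea of [22]; see also [27]. To leave the class of symplectic maps, we erase a mode by folding it into a much higher one. This is an explicit form of symplectic folding [19], in the regime of Guth's embeddings [15].
3. We make the time independent of the accuracy by compressing the wave into a small copy of $\Omega$, where all operations are fast. The moving wall is obtained by penalization, as in [20].
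4. We replace the global control by a localized one. Three nearly parallel wave packets emitted from $\omega$ create a source outside $\omega$. This uses rectification in diffractive optics [16], concentrated amplitudes as in [7], and the principle of enlarging the control space by fast oscillations [1].

## 2. Ensemble controllability by a single globally distributed control

### 2.1. Functional setting

Throughout, $d\in\{2,3\}$ and $\Omega\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary. We fix $c\in L^\infty(\Omega)$, $c\ne0$, and set $R=\sup_{x\in\Omega}|x|$. Some statements use the assumption

$$
(A)\qquad r\Omega\subset\Omega\quad\text{for all }0<r\le1 .
$$

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and $|y|_1=|\nabla y|$. The Dirichlet operator $A=-\Delta$ has eigenvalues $\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $e_j$, with $e_1>0$. We put

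$$
\mathcal H_s=D(A^{s/2})\times D(A^{(s-1)/2}),\qquad \mathcal H=\mathcal H_1=H^1_0(\Omega)\times L^2(\Omega).
$$

States are written $Y=(y,z)$. The closed ball of radius $M$ in $\mathcal H$ is $B_M$, and $P_N$ is the projection on the first $N$ modes.

For bounded $U,V$ and $f\in L^2(Q_T)$, the equation

$$
w''+Aw+w^3+Uw^2+Vw=f\tag{2.1}
$$

is globally well posed in $\mathcal H$. Indeed, $H_0^1\subset L^6$ gives local well-posedness, and $E=\frac12|w'|^2+\frac12|w|_1^2+\frac14\int w^4$ satisfies

$$
1+E(t)\le(1+E(0))\exp\Big(C\int_0^t\big(\|U\|_{L^\infty(\Omega)}+\|V\|_{L^\infty(\Omega)}+|f|\big)\Big).\tag{2.2}
$$

When $U=V=0$, we denote the final state by $\mathcal S_T^f(Y)$ and the sentinel by $\Phi^f_T(Y)$.

We often use the following compactness argument.

**(C)** If $(w_n,w_n')$ is bounded in $L^\infty(0,T;\mathcal H)$, a subsequence of $w_n$ converges in $C([0,T];L^r(\Omega))$ for all $r<6$. One can then pass to the limit in an equation that is polynomial of degree at most 3 in $w_n$, tested against $C_c^\infty(\Omega)$. It suffices that the coefficients converge weakly-$*$ in $L^\infty$, and that the data and sources converge weakly. By uniqueness for the limit equation, the whole sequence converges. The final states converge weakly and the sentinels converge.

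From now on, *weakly continuous* means weakly sequentially continuous. Let $\mathcal P$ be the space of pairs $(F,\varphi)$ of weakly continuous maps $F:\mathcal H\to\mathcal H$ and $\varphi:\mathcal H\to\mathbb R$. By (C), $(\mathcal S^f_T,\Phi_T^f)\in\mathcal P$, and $\mathcal S_T^f$ has a weakly continuous inverse.

For a compact set $\mathcal Z\subset\mathcal H$, put
$$\|Y\|_{\mathcal Z}=\sup_{Z\in\mathcal Z}|\langle Y,Z\rangle_{\mathcal H}|.$$
For $s<1$ the norm of $\mathcal H_s$ is of this form, because $\mathcal H\subset\mathcal H_s$ is compact. We equip $\mathcal P$ with the seminorms

$$
\mathsf N_{M,\mathcal Z}(F,\varphi)=\sup_{Y\in B_M}\|F(Y)\|_{\mathcal Z}+\operatorname*{osc}_{B_M}\varphi,\qquad \operatorname{osc}=\sup-\inf .
$$

Since $B_M$ is weakly compact, $\mathsf N_{M,\mathcal Z}(F_n-F,\varphi_n-\varphi)\to0$ for every $\mathcal Z$ as soon as

$$
Y_n\rightharpoonup Y\text{ in }B_M\quad\Longrightarrow\quad F_n(Y_n)\rightharpoonup F(Y),\quad\varphi_n(Y_n)\to\varphi(Y).\tag{2.3}
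$$

### 2.2. Main result for globally distributed controls

**Theorem 2.1.**

(i) *Let $F:\mathcal H\to\mathcal H$ be weakly continuous. For all $M$, all compact $\mathcal Z$ and all $\varepsilon>0$, there are $T>0$ and $f\in L^2(Q_T)$ such that $\|\mathcal S^f_T(Y)-F(Y)\|_{\mathcal Z}<\varepsilon$ on $B_M$.*

(ii) *Assume $(A)$ and let $T>2R$. Then $\{(\mathcal S_T^f,\Phi_T^f):f\in L^2(Q_T)\}$ is dense in $\mathcal P$.*

### 2.3. Proof of the main result for globally distributed controls

#### 2.3.1. Realizable operations

Our approximation errors will be small in the seminorms $\|\cdot\|_{\mathcal Z}$, but may have large energy. The next lemma shows that the approximations can nevertheless be composed.

**Lemma 2.2.** *Let $(F,\varphi)\in\mathcal P$. Given $M$, $\mathcal Z$ and $\varepsilon>0$, there is a compact set $\mathcal Z'$ such that*
$$
\|F(Y+X)-F(Y)\|_{\mathcal Z}+|\varphi(Y+X)-\varphi(Y)|<\varepsilon
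$$
*for all $Y\in B_M$ and all $X\in\mathcal H$ with $\|X\|_{\mathcal Z'}<1$.*

*Proof.* Balls are compact and metrizable for the weak topology. Hence the maximum of the left side over $Y\in B_M$ is weakly continuous in $X$ on every ball. The set where it is less than $\varepsilon$ contains $0$ and meets every ball in a relatively weakly open set. By the Banach–Dieudonné theorem [14, §V.5], such a set contains $\{X:|\langle X,Z_j\rangle_{\mathcal H}|<1\text{ for all }j\}$ for some sequence $Z_j\to0$. Take $\mathcal Z'=\{Z_j\}\cup\{0\}$. ∎

An *operation* is a triple $(T,F,\varphi)$ with $T\ge0$ and $(F,\varphi)\in\mathcal P$. Following it by $(T',F',\varphi')$ gives the operation
$$(T+T',\ F'\circ F,\ \varphi+\varphi'\circ F).$$
It is *realizable on $B_M$* if, for all $\mathcal Z$ and $\varepsilon>0$, there are $T_1>0$ and $f\in L^2(Q_{T_1})$ with

$$
|T_1-T|+\mathsf N_{M,\mathcal Z}(\mathcal S^f_{T_1}-F,\Phi^f_{T_1}-\varphi)<\varepsilon .
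$$

It is *realizable* if this holds for all $M$. A map $F$ is *instantaneous* if $(0,F,0)$ is realizable.

**Lemma 2.3.** *Realizability on $B_M$ is preserved under limits of the durations and of the pairs for the seminorms $\mathsf N_{M,\mathcal Z}$. If $(T,F,\varphi)$ is realizable on $B_M$, and a second operation is realizable on a ball containing $F(B_M)$, then their composition is realizable on $B_M$.*

*Proof.* The first assertion is clear. For the second, choose first a control approximating the second operation. Apply Lemma 2.2 to the pair defined by this control. Then approximate the first operation in the resulting seminorm, and concatenate the two controls. ∎

#### 2.3.2. Cancellation of the cubic term

For a polynomial $\beta(x,y)$ of degree at most 3 in $y$, with bounded coefficients, define the *kick*
$$\mathcal K_\beta(y,z)=(y,z-\beta(\cdot,y)).$$
It is weakly continuous, and $\mathcal K_\beta\mathcal K_{\beta'}=\mathcal K_{\beta+\beta'}$.

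**Lemma 2.4.** *Let $\mu>0$ and $\kappa\in\mathbb R$, with $\kappa=0$ or $\mu=1$. Put $a=1+\mu$, $b=1+1/\mu$ and $\beta_r=r\tau^{-1}y+\kappa\tau^{-1/2}y^2$. As $\tau\to0^+$, the map $\mathcal K_{\beta_b}\mathcal S^0_\tau\mathcal K_{\beta_a}$ converges in the sense of (2.3) to*
$$
(y,z)\mapsto(-\mu y,\,-z/\mu-2\kappa^2y^3).
$$
*The sentinel of the intermediate evolution is $O(\tau)$ on bounded sets.*

*Proof.* All estimates are uniform for $(y,z)\in B_M$. Write $y^2=g_1+g_2$ with $g_1=\min(y^2,1/\tau)$. Then

$$
|g_1|_1\le2\tau^{-1/2}|y|_1,\qquad |g_2|\le\tau^{1/2}\|y\|_{L^6}^3 .
$$

Consequently, for any function $\chi$ with $|\chi(r)|\le C\min(r,1)$,

$$
|\chi(\tau A^{1/2})(y^2)|\le C\tau^{1/2}.\tag{2.4}
$$

By (2.4) and $|\sin r|\le r$, the position component of the *linear* wave with data $\mathcal K_{\beta_a}(y,z)$ is bounded in $H^1_0$ on $[0,\tau]$. By Duhamel's formula and a continuity argument, the same holds for the cubic equation when $\tau$ is small. The cubic term changes the state by $O(\tau)$ in $\mathcal H$, and the position by $O(\tau^2)$ in $L^2$. The assertion on the sentinel follows.

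Let $\mathsf C=\cos(\tau A^{1/2})$ and $\Sigma=\sin(\tau A^{1/2})/(\tau A^{1/2})$. Using $ab=a+b$, we find that the final state $(y_*,z_*)$ is

$$
\begin{aligned}
y_*&=(\mathsf C-a\Sigma)y+\tau\Sigma z-\kappa\tau^{1/2}\Sigma(y^2)+\varrho,\\
z_*&=\psi(\tau A^{1/2})A^{1/2}y+(\mathsf C-b\Sigma)z+\kappa\tau^{-1/2}\big[(b\Sigma-\mathsf C)(y^2)-y_*^2\big]+O_{L^2}(\tau).
\end{aligned}
$$

Here $|\varrho|_1=O(\tau)$, $|\varrho|=O(\tau^2)$, and
$$\psi(r)=-\sin r-\frac{ab}{r}\Big(\cos r-\frac{\sin r}{r}\Big)$$
is bounded and tends to $0$ as $r\to0$. The terms linear in $(y,z)$ are bounded in $\mathcal H$, and testing against the $e_j$ identifies their limit. This settles the case $\kappa=0$.

If $\mu=1$, the bracket equals
$$(2\Sigma-\mathsf C-1)(y^2)+(y+y_*)(y-y_*).$$
After multiplication by $\tau^{-1/2}$, the first term is bounded in $L^2$ by (2.4), and its Fourier coefficients tend to zero. For the second, consider

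$$
\zeta=\tau^{-1/2}(y+y_*)+\kappa g_1
=\tau^{-1/2}\big[(1+\mathsf C-2\Sigma)y+\tau\Sigma z+\varrho\big]+\kappa(1-\Sigma)g_1-\kappa\Sigma g_2 .
$$

We have $|\zeta|\le C\tau^{1/2}$ and $|\zeta|_1\le C\tau^{-1/2}$. Hence $\|\zeta\|_{L^3}\le|\zeta|^{1/2}\|\zeta\|_{L^6}^{1/2}\le C$. Thus $\tau^{-1/2}(y+y_*)$ is bounded in $L^3$ and equals $-\kappa y^2+o(1)$ in $L^2$. Also, $y-y_*$ is bounded in $L^6$ and equals $2y+o(1)$ in $L^2$. Their product is therefore bounded in $L^2$ and equals $-2\kappa y^3+o(1)$ in $L^1$. This proves the lemma. ∎

By the *evolution of $\beta$* we mean the flow of $w''+Aw+\beta(t,x,w)=0$.

**Lemma 2.5.** *Let $\beta_1,\beta_2$ be polynomials of degree at most 3 with coefficients in $C([0,T];L^\infty(\Omega))$, and let $h\in L^\infty(\Omega)$. Assume that:*

- *the evolution of $\beta_1$ is realizable on every subinterval, with sentinel $\frac12\iint c(w^2+2hw)$;*
- *$\mathcal K_{\tau\beta_2(t)}$ is instantaneous for all $t$ and all $\tau>0$;*
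- *the solutions for $\beta_1+\beta_2$ are bounded on $[0,T]$ for bounded data.*

*Then the evolution of $\beta_1+\beta_2$ on $[0,T]$ is realizable, with the same formula for the sentinel.*

*Proof.* Let $B_{M'}$ contain the solutions for $\beta_1+\beta_2$ that start in $B_M$. On an interval of length $\delta$, alternate evolutions of $\beta_1$ of length $\delta/n$ with the kicks $\mathcal K_{(\delta/n)\beta_2(t)}$.

Both $\beta_i$ map bounded subsets of $H_0^1$ to bounded subsets of $L^2$. Hence, if $\delta\le\delta(M')$, this scheme keeps $B_{M'}$ inside $B_{M'+1}$ for all $n$. The kicks form Riemann sums of $\int\beta_2\,dt$, so the argument (C) gives convergence to the evolution of $\beta_1+\beta_2$. That evolution is therefore realizable on $B_{M'}$ over each such interval. Lemma 2.3 lets us concatenate finitely many of them. ∎

**Proposition 2.6.** *Let $a\in L^\infty(\Omega)$.*

(a) *The kicks $\mathcal K_{ay^j}$, $j=0,1,2$, are instantaneous.*

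(b) *The operation $\big(0,\mathrm{Id},(y,z)\mapsto\int_\Omega cay\big)$ is realizable.*

(c) *If $V:[0,T]\to L^\infty(\Omega)$ is piecewise continuous, the flow of $w''+Aw+Vw=0$ is realizable, with duration $T$ and sentinel $\frac12\iint cw^2$.*

*Proof.* Let $h\in C_c^\infty(Q_T)$, and apply the source $f+h''+Ah+h^3$. Then $w=y-h$ has the same initial and final states as $y$, and solves

$$
w''+Aw+w^3+3hw^2+3h^2w=f.\tag{2.5}
$$

The sentinel is $\frac12\iint c(w^2+2hw)$ plus a constant. By (2.2), (C) and bounded almost everywhere approximation, (2.5) is realizable with this sentinel for every $h\in L^\infty(Q_T)$.

*Linear kicks.* Take $T=\tau\to0$. The choice $h=0$, $f=-a/\tau$ gives $\mathcal K_a$. For $a\ge0$, the choice $h=(a/3\tau)^{1/2}$, $f=0$ gives $\mathcal K_{ay}$. In both cases (2.2) gives a uniform bound, so $w(t)-w(0)=O(\tau)$ in $L^2$. The limit is identified by integrating the equation, and the sentinel tends to zero.

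Lemma 2.4 with $\kappa=0$ now shows that
$$D_\mu(y,z)=(-\mu y,-z/\mu)$$
is instantaneous. For $a$ of any sign and small $\tau$, the last kick in that lemma can be replaced by $\mathcal K_{(2/\tau+a)y}$, with $\mu=1$. So $\mathcal K_{ay}D_1$ is instantaneous. Since $D_1^2=\mathrm{Id}$, so is $\mathcal K_{ay}$.

*Quadratic kicks.* For $h=h(x)$ and $f=0$, Lemma 2.5 removes the term $3h^2w$ from (2.5). Take $h=a/3\tau$ and $T=\tau\to0$, and use (2.2) again. We obtain the realizable operation
$$
\mathbf p(a)=\Big(0,\ \mathcal K_{ay^2},\ \tfrac13\int cay\Big).
$$
Preceding it by $D_2$ and following it by $D_{1/2}$ gives
$$
\mathbf p'(a)=\Big(0,\ \mathcal K_{-8ay^2},\ -\tfrac23\int cay\Big).
$$
Composing $\mathbf p'(a)$ with $\mathbf p(2a)$ gives $(0,\mathcal K_{-6ay^2},0)$. Composing it with $\mathbf p(8a)$ gives $(0,\mathrm{Id},2\int cay)$. This proves (a) and (b).

*The cubic term.* By (a) and Lemma 2.4 with $\mu=1$, the map $D_1\mathcal K_{-2\kappa^2y^3}$ is instantaneous. Hence so is $\mathcal K_{-\tau y^3}$ for all $\tau>0$. Lemma 2.5 with $\beta_1=y^3$ and $\beta_2=Vy-y^3$ proves (c). ∎

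#### 2.3.3. A density result for the linear equation with kicks

Choose $m>0$ such that the distinct values among $\sigma_j=(\lambda_j+m)^{1/2}$ are rationally independent. Only countably many $m$ are excluded, because the analytic functions $m\mapsto(\lambda+m)^{1/2}$, for distinct $\lambda>0$, are linearly independent.

Let $S_m(t)$ be the flow of $y''+(A+m)y=0$. A *word* is a finite composition of maps $S_m(t)$, $t\ge0$, and kicks $\mathcal K_{ay^j}$ with $a\in L^\infty(\Omega)$ and $j\le2$.

**Proposition 2.7.** *Every weakly continuous map $F:\mathcal H\to\mathcal H$ lies in the closure of the words for the seminorms $\sup_{B_M}\|\cdot\|_{\mathcal Z}$.*

*Proof.* Let $\mathcal G$ be this closure among weakly continuous maps. By Lemma 2.2 it is stable under composition. We use the coordinates

$$
y=\sum\sigma_j^{-1/2}q_je_j,\qquad z=\sum\sigma_j^{1/2}p_je_j,
$$

in which $\|Y\|_{\mathcal H}^2$ is equivalent to $\sum\sigma_j(q_j^2+p_j^2)$. Hamilton's equations are $\dot q_j=\partial_{p_j}H$, $\dot p_j=-\partial_{q_j}H$. A map of finitely many modes is extended by the identity on the others.

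*Step 1: linear symplectic maps.* The map $S_m(t)$ rotates $(q_j,p_j)$ by the angle $\sigma_jt$. By Kronecker's theorem, $\mathcal G$ contains every map that rotates the modes by angles chosen independently for each eigenspace.

Let $\mathcal V$ be the vector space of potentials $W(y)$ such that $(y,z)\mapsto(y,z-t\nabla W(y))$ belongs to $\mathcal G$ for all real $t$. It contains $\int ay^2$ and $\int y^3$. It is closed under uniform convergence of the gradients in $L^2$ on bounded sets.

Conjugation by the half-turn of the first mode changes $q_1$ into $-q_1$ in $W$. Taking the odd part of $\int ay^2$ in $q_1$, we get
$$q_1\big\langle ae_1,\ y-\langle y,e_1\rangle e_1\big\rangle\in\mathcal V.$$
The functions $ae_1$ are dense in $L^2$, so $q_1q_k\in\mathcal V$ for $k\ge2$. Conjugation by quarter-turns gives the flows of $q_1p_k$, $p_1q_k$ and $p_1p_k$.

For $N\ge2$, consider the closed subgroup of $\mathrm{Sp}(2N,\mathbb R)$ generated by these flows, $2\le k\le N$. It lies in $\mathcal G$. Its Lie algebra contains all products $uu'$, where $u$ is a linear form in the first mode and $u'$ one in the other modes. The Poisson brackets
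$$\{uq_k,up_k\}=u^2,\qquad \{q_1u',p_1u'\}=u'^2$$
give the remaining quadratic forms. Hence $\mathrm{Sp}(2N,\mathbb R)\subset\mathcal G$.

*Step 2: Hamiltonian flows.* Let $L_\nu$ multiply the $e_1$ component by $\nu$. Conjugation by $(y,z)\mapsto(L_\nu y,L_\nu^{-1}z)$ shows that $\int(\nu^{-1}L_\nu y)^3\in\mathcal V$. Letting $\nu\to\infty$ and using $\int e_1^3>0$, we get $q_1^3\in\mathcal V$.

Let $\mathcal B$ be the space of polynomials $\beta(q_1)$ whose primitives are in $\mathcal V$. It contains $1$, $q_1$ and $q_1^2$. For $\beta\in\mathcal B$, apply successively
$$
p_1\mapsto p_1-\tau^{-1/2}\beta(q_1),\qquad q_1\mapsto q_1\pm\tau p_1,\qquad p_1\mapsto p_1+\tau^{-1/2}\beta(q_1).
$$
As $\tau\to0$, the result converges locally uniformly to $p_1\mapsto p_1\mp\beta\beta'(q_1)$. By scaling and polarization, $(\beta_1\beta_2)'\in\mathcal B$ whenever $\beta_1,\beta_2\in\mathcal B$. Taking $\beta_1=q_1^2$ and arguing by induction, we see that $\mathcal B$ contains all polynomials.

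By Step 1, $\mathcal G$ then contains the flows of $\pm u^n$ for every linear form $u$ on $\mathbb R^{2N}$. These powers span the polynomials. Now let $H$ be a smooth, possibly time-dependent, Hamiltonian on $\mathbb R^{2N}$ with a globally defined flow. Trajectories from a compact set stay in a fixed ball for $0\le t\le1$. On a larger ball, approximate $H$ in $C^2$ by polynomials that are piecewise constant in time, and apply the Lie–Trotter formula. It follows that the time-one map of $H$ is in $\mathcal G$.

*Step 3: erasing a mode.* We show that the map $\Pi_j$ which sets $q_j=p_j=0$ belongs to $\mathcal G$.

Fix $M$ and $\varepsilon\in(0,1)$. Write $(q,p)=(q_j,p_j)$ and $(Q,P)=(q_l,p_l)$, with $l>j$. There is $M_0$, independent of $l$, such that on $B_M$
$$
|q|,|p|\le M_0,\qquad |Q|,|P|\le\eta:=M_0\sigma_l^{-1/2}.
$$
Take $l$ so large that $4\eta\le\varepsilon$, and put $k=16/\varepsilon$. We apply three maps, keeping the same letters for the updated coordinates.

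First choose a smooth function $\ell$, with $\ell(0)=0$, whose derivative is $\varepsilon$-periodic with values in $[\eta^2/M_0,\varepsilon/M_0]$. We require $\ell'$ to take the lower value within distance $\varepsilon/8$ of $\varepsilon\mathbb Z$, and the upper value at distance at least $\varepsilon/4$. Replace $(q,p)$ by $(\tilde q,\ell'(\tilde q)p)$, where $\tilde q=\ell^{-1}(q)$. This cotangent lift is the time-one map of a Hamiltonian isotopy. Afterwards,

$$
|q|\le2M_0^2/\varepsilon+\varepsilon,\qquad|p|\le\varepsilon,\qquad |p|\le\eta^2\ \text{ if }\operatorname{dist}(q,\varepsilon\mathbb Z)\le\varepsilon/8 .\tag{2.6}
$$

Next apply the time-one map of $k\eta\,qP$, namely
$$Q\mapsto Q+k\eta q,\qquad p\mapsto p-k\eta P.$$
Afterwards $|Q/(k\eta)-q|\le\varepsilon/16$, and $p$ has changed by at most $k\eta^2\le\varepsilon$.

Finally choose a smooth function $\varsigma$, independent of $l$, with $|\varsigma(r)-r|\le\varepsilon$. We require $\varsigma'$ to be bounded and supported within distance $\varepsilon/16$ of $\varepsilon\mathbb Z$. The time-one map of $-p\,\varsigma(Q/(k\eta))$ is
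$$
q\mapsto q-\varsigma\Big(\frac Q{k\eta}\Big),\qquad P\mapsto P+\frac p{k\eta}\,\varsigma'\Big(\frac Q{k\eta}\Big).
$$
Where $\varsigma'\ne0$, the previous value of $q$ is within $\varepsilon/8$ of $\varepsilon\mathbb Z$. There (2.6) gives $|p|\le(1+k)\eta^2$, so $P$ changes by $O(\eta)$.

At the end,
$$|q|,|p|\le2\varepsilon,\qquad |Q|,|P|\le C\eta,$$
with $C$ independent of $l$, and no other mode has changed. The change in mode $l$ thus has energy bounded independently of $l$. Its seminorm $\|\cdot\|_{\mathcal Z}$ tends to zero uniformly as $l\to\infty$. Letting $l\to\infty$ and then $\varepsilon\to0$ gives $\Pi_j\in\mathcal G$.

*Step 4: arbitrary maps.* Let $G:\mathbb R^{2N}\to\mathbb R^{2N}$ be smooth. Denote by $\mathbf x$ the coordinates of the first $N$ modes, and by $(\mathbf Q,\mathbf P)$ those of the next $2N$ modes. Apply the following elements of $\mathcal G$ in order.

1. Erase $(\mathbf Q,\mathbf P)$.
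2. Apply the time-one map of $\mathbf x\cdot\mathbf P$. Since $\mathbf P=0$, it leaves $\mathbf x$ unchanged and produces $\mathbf Q=\mathbf x$.
3. Erase $\mathbf x$.
4. Apply the time-one map of the Hamiltonian, linear in $\mathbf x$ and independent of $\mathbf P$, for which $\dot{\mathbf x}=G(\mathbf Q)$.
5. Erase $(\mathbf Q,\mathbf P)$.

The result is $Y\mapsto G(P_NY)+(I-P_{3N})Y$. Choose $G$ within distance $1/N$ of $P_NF$ on $P_N\mathcal H$, in the norm of $\mathcal H$. As $N\to\infty$, these maps converge to $F$ in the sense of (2.3). ∎

By Proposition 2.6, every word is the map of a realizable operation. This proves Theorem 2.1(i).

#### 2.3.4. A uniform control time

Assume $(A)$ and fix $0<\gamma<1/R$. Consider the linear Dirichlet wave equation in the shrinking domain $\rho\Omega$, where $\rho=1-\gamma t=e^{-\gamma\tau}$. Set

$$
\tilde y(\tau,x)=\rho^{(d-1)/2}y(t,\rho x),\qquad\tilde z(\tau,x)=\rho^{(d+1)/2}y_t(t,\rho x).\tag{2.7}
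$$

With $\Lambda=x\cdot\nabla+\frac{d-1}2$, the equation becomes
$$\tilde y_\tau=\tilde z-\gamma\Lambda\tilde y,\qquad \tilde z_\tau=\Delta\tilde y-\gamma(\Lambda+1)\tilde z.$$
Its weak form is

$$
\frac d{d\tau}\varpi(\tilde Y,Y_1)=\mathsf b(\tilde Y,Y_1)\qquad\text{for all }Y_1=(y_1,z_1)\in C_c^\infty(\Omega)^2,\tag{2.8}
$$

where
$$
\varpi(Y,Y_1)=\langle y,z_1\rangle-\langle z,y_1\rangle,\qquad
\mathsf b(Y,Y_1)=\langle Y,Y_1\rangle_{\mathcal H}-\gamma\langle\Lambda y,z_1\rangle-\gamma\langle z,\Lambda y_1\rangle .
$$

Integration by parts gives $|\Lambda y|^2=|x\cdot\nabla y|^2-\frac{d^2-1}4|y|^2\le R^2|y|_1^2$. Hence $\mathsf b$ is an equivalent scalar product on $\mathcal H$. With respect to $\mathsf b$, the form $\varpi$ is represented by a compact, injective, skew-adjoint operator. The spectral theorem splits $\mathcal H$ into $\mathsf b$-orthogonal planes, and in each of them (2.8) is a uniform rotation.

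Thus (2.8) has a unique locally bounded, weakly continuous solution $\mathcal U(\tau)Y$ for each datum $Y$, and $\mathcal U$ is a group of $\mathsf b$-isometries. By Dirichlet's simultaneous approximation theorem, there are $\tau_k\to\infty$ with $\mathcal U(\pm\tau_k)\to I$ strongly.

Let $y$ be the corresponding solution in the shrinking domain, extended by zero, and put
$$\mathsf q(Y)=\frac12\int_0^{1/\gamma}\!\!\int_\Omega cy^2.$$
This functional is weakly continuous. We also set $J(y,z)=(y,-z)$.

**Lemma 2.8.** *Assume $(A)$ and $0<\gamma<1/R$. For every weakly continuous $F$, the operation $(2/\gamma,\,F,\,\mathsf q+\mathsf q\circ J\circ F)$ is realizable.*

*Proof.* By Proposition 2.7 and Lemma 2.2, we may assume that $F$ is a word. Let $T_F$ be the sum of the times in its factors $S_m(t)$. Fix $k$ and put $\rho_0=e^{-\gamma\tau_k}$. Let $\rho(t)$ decrease from $1$ to $\rho_0$ at speed $\gamma$, stay constant for a time $\rho_0T_F$, and return to $1$ at speed $\gamma$.

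Choose $\delta>0$ with $\gamma(R+2\delta)<1$, and put
$$
V_n(t,x)=n\min\{\operatorname{dist}(x/\rho(t),\Omega),\delta\}.
$$
We solve $y''+Ay+V_ny=0$ in $\Omega$. During the middle phase we add the potential $m\rho_0^{-2}$ and insert the kicks of $F$ at their times multiplied by $\rho_0$. Their coefficients are rescaled according to (2.7) and extended by zero outside $\rho_0\Omega$. By Proposition 2.6, this operation is realizable for each $n$.

*A bound independent of $n$.* Let $E_n=\frac12(|y'|^2+|y|_1^2+\int V_ny^2)$. Initially $V_n=0$ in $\Omega$. In the first phase we use the vector field
$$
X(t,x)=\gamma\rho^{-1}\psi(|x|/\rho)\,x,
$$
where $\psi$ is smooth, $0\le\psi\le1$, $\psi=1$ on $[0,R+\delta]$, and $\psi=0$ beyond $R+2\delta$. Then $\sup|X|<1$ and $\partial_tV_n=X\cdot\nabla V_n$.

For fixed $t$, the flow $\kappa_r$ of $X(t,\cdot)$ moves points radially outwards. By $(A)$, $y\circ\kappa_r\in H_0^1(\Omega)$ for $y\in H^1_0(\Omega)$ and $r\ge0$. If $y\in D(A)$ and $r$ is small,
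$$
\langle Ay,y\circ\kappa_r-y\rangle\le\tfrac12\big(|y\circ\kappa_r|_1^2-|y|_1^2\big)\le Cr|y|_1^2 .
$$
Dividing by $r$ and letting $r\to0$ gives $\langle Ay,X\cdot\nabla y\rangle\le C|y|_1^2$. For data in $D(A)\times H^1_0$, integration by parts now yields
$$
\frac d{dt}\big(E_n-\langle y',X\cdot\nabla y\rangle\big)\le\frac12\int(\partial_tV_n-X\cdot\nabla V_n)y^2+CE_n=CE_n,
$$
with $C$ independent of $n$. The differentiated quantity is equivalent to $E_n$. Gronwall's lemma and density give a bound for $E_n$ in the first phase.

In the middle phase, $E_n+\frac12m\rho_0^{-2}|y|^2$ is conserved between kicks, and the finitely many kicks do not depend on $n$. In the last phase, $(A)$ gives $\partial_tV_n\le0$, so $E_n$ does not increase. Thus $E_n$ is bounded throughout, uniformly in $n$ and for data in $B_M$.

*The limits.* Let $n\to\infty$, with data $Y_n\rightharpoonup Y$. As in (C), a subsequence of the solutions converges. By the bound on $\int V_ny^2$, the limit vanishes outside $\rho(t)\overline\Omega$. Since $\Omega$ is Lipschitz, it belongs to $H_0^1(\rho(t)\Omega)$.

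Inside $\rho(t)\Omega$ we have $V_n=0$. We can therefore pass to the limit in the rescaled equations, tested against $C_c^\infty(\Omega)^2$. We obtain (2.8) in the first phase, the word $F$ in the second, and the time reversal of (2.8) in the third. At the final time $\rho=1$, so the test functions determine the whole state. By uniqueness, the limit map is
$$
J\,\mathcal U(-\tau_k)\,J\circ F\circ\mathcal U(\tau_k).
$$
The duration is $2(1-\rho_0)/\gamma+\rho_0T_F$, and the sentinels converge to that of the limit solution.

Now let $k\to\infty$. The map tends to $F$ in the sense of (2.3), and the duration tends to $2/\gamma$. The sentinels of the three phases tend to $\mathsf q(Y)$, $0$ and $\mathsf q(JF(Y))$. Lemma 2.3 concludes the proof. ∎

*Proof of Theorem 2.1(ii).* We first show that $(2/\gamma,F,\varphi)$ is realizable for every $(F,\varphi)\in\mathcal P$.

Fix $N$. The space $\{ca:a\in L^\infty\}$ is infinite-dimensional, so we can choose $a$ with $ca\ne0$ and $ca\perp e_1,\dots,e_N$. Choose $e\in H_0^1$ with $\int cae=1$, and put
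$$
r=\varphi-\mathsf q-\mathsf q\circ J\circ F,\qquad F_1(Y)=P_NF(Y)+\delta\,r(Y)(e,0).
$$
Apply Lemma 2.8 to $F_1$, and then Proposition 2.6(b) with $a/\delta$. The resulting operation is
$$(2/\gamma,\ F_1,\ \mathsf q+\mathsf q\circ J\circ F_1+r).$$
As $\delta\to0$ and then $N\to\infty$, it tends to $(2/\gamma,F,\varphi)$.

It remains to make the duration exactly $T$. Choose $\gamma$ with $2R<2/\gamma<T$, and let $t_0=T-2/\gamma$. Since $\mathcal S^0_{t_0}$ has a weakly continuous inverse, $(F,\varphi)$ is the free evolution of duration $t_0$ followed by some $(F',\varphi')\in\mathcal P$.

Approximate $(2/\gamma,F',\varphi')$ by a control of duration $T_1$, on a ball containing all free trajectories from $B_M$. Start this control at time $T-T_1$, and use no control before. As the accuracy improves, $T-T_1\to t_0$. The map $(t,Y)\mapsto(\mathcal S_t^0(Y),\Phi^0_t(Y))$ is weakly continuous, so the resulting pairs tend to $(F,\varphi)$. ∎

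## 3. Main results for localized controls

### 3.1. The geometric condition

**Definition 3.1.** A *flat ray* is a unit-speed billiard trajectory with finitely many reflections. Each reflection must be transversal and occur at a point near which $\Omega$ coincides with a half-space. A segment contained in $\Omega$ is a flat ray.

Let $\omega,\omega'\subset\Omega$ be open. We say that $\omega'$ is *lit from $\omega$ with delay $L$* if, for almost every $x\in\omega'$, there is a flat ray on an interval $[t_-,t_+]$, with $-L<t_-<0<t_+<L$, which passes through $x$ at time $0$ and has both endpoints in $\omega$.

Our assumption on the control region is the following.

> $(G)$ There are open sets $\omega=\omega_0,\omega_1,\dots,\omega_k=\Omega$ such that each $\omega_i$ is lit from $\omega_{i-1}$ with some delay $L_i$.

We then put $T_\omega=L_1+\dots+L_k$, with $T_\omega=0$ if $\omega=\Omega$. Each step asks for one suitable ray through almost every point, whereas (GCC) concerns all rays.

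**Proposition 3.2.** *Condition $(G)$ holds in each of the following cases.*

(i) *$\omega$ contains the intersection of $\Omega$ with a neighbourhood of $\partial\Omega$. One can then take $T_\omega=R$.*

(ii) *$\Omega$ is a Lipschitz polygon or polyhedron, and $\omega$ is any nonempty open subset.*

### 3.2. Ensemble controllability and insensitizing controls

**Theorem 3.3 (Sufficient conditions).** *Let $d\in\{2,3\}$, let $\Omega$ be a bounded connected Lipschitz domain, and let $\omega$ satisfy $(G)$. Let $c\in L^\infty(\Omega)$ be nonzero. Let $F:\mathcal H\to\mathcal H$ and $\varphi:\mathcal H\to\mathbb R$ be weakly continuous, and let $M>0$, $s<1$ and $\varepsilon>0$.*

(i) *Assume $(A)$, and let $T>2R+2T_\omega$ and $\xi\in L^2(Q_T)$. There is one control $v\in L^2((0,T)\times\omega)$ such that the solutions of (1.1) satisfy*
$$
\sup_{Y\in B_M}\|(y,y_t)(T)-F(Y)\|_{\mathcal H_s}<\varepsilon,\qquad
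\operatorname*{osc}_{Y\in B_M}\big(\Phi(Y)-\varphi(Y)\big)<\varepsilon .
$$

(ii) *Without $(A)$, and for $\xi=0$, the first inequality holds for some $T$ and some such $v$. Here $T$ may depend on $F,M,s,\varepsilon$.*

*In both statements, the norm of $\mathcal H_s$ may be replaced by any seminorm $\|\cdot\|_{\mathcal Z}$ with $\mathcal Z$ compact.*

Taking $F$ and $\varphi$ constant answers the question of the introduction.

**Corollary 3.4 (Insensitizing large perturbations).** *Assume $(A)$, $(G)$ and $T>2R+2T_\omega$. Let $\xi\in L^2(Q_T)$, $Y^T\in\mathcal H$, $M>0$, $s<1$ and $\varepsilon>0$. One control on $\omega$ drives every $Y\in B_M$ to within $\varepsilon$ of $Y^T$ in $\mathcal H_s$ at time $T$, and gives $|\Phi(Y)-\Phi(Y')|<\varepsilon$ for all $Y,Y'\in B_M$.*

No condition is imposed on the sign or the support of $c$. In particular, this support may be disjoint from $\omega$ and need not satisfy (GCC).

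**Corollary 3.5 (Simultaneous control).** *Assume $(A)$, $(G)$ and $T>2R+2T_\omega$, and let $s<1$. Given finitely many distinct initial states and arbitrary targets in $\mathcal H$, one control on $\omega$ drives each state arbitrarily close to its own target in $\mathcal H_s$ at time $T$.*

Equivalently, the cascade formed by (1.1) and any finite number of copies of (1.3) is approximately controllable from distinct nonzero initial differences. The time does not depend on the number of equations.

**Theorem 3.6 (Necessary conditions).** *Let $\Omega$ be as in Section 2.1, and allow controls on all of $\Omega$.*

(i) *For all $T$ and $f\in L^2(Q_T)$, the set $\mathcal S^f_T(B_M)$ has diameter at least $2M$ in $\mathcal H$. Hence Theorem 3.3 is false for $s=1$.*

(ii) *The conclusion of Theorem 3.3(i) fails for some $F$ if $T<\operatorname{diam}\Omega$. Hence the threshold $2R$ is optimal when $\omega=\Omega$ is convex and $\Omega=-\Omega$.*

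**Remark 3.7.** Suppose $y^3$ is replaced by a globally Lipschitz function. Gronwall's lemma then shows that distances in $\mathcal H_0$ shrink at most by a factor $e^{-CT}$, whatever the control. Controllability of a whole ball in a fixed time is therefore impossible for such nonlinearities.

**Remark 3.8.** There is no conflict with symplectic non-squeezing [18], which concerns balls of $\mathcal H_{1/2}$. The high modes of an energy ball have arbitrarily small symplectic area. This is what Step 3 of Proposition 2.7 uses.

## 4. Proofs of the results for localized controls

### 4.1. Creation of sources outside the control region

**Proposition 4.1.** *Let $\omega'$ be lit from $\omega$ with delay $L$, and let $0\le t_1<t_2\le T$. Let $f,g\in L^2(Q_T)$, with $g=0$ outside $(t_1+L,t_2-L)\times\omega'$. Then $(\mathcal S_T^{f+g},\Phi_T^{f+g})$ lies in the closure in $\mathcal P$ of*
$$
\{(\mathcal S_T^{f+v},\Phi_T^{f+v}):v\in L^2((t_1,t_2)\times\omega)\}.
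$$

*Proof.* Let $\mathcal R$ be the set of $g\in L^2(Q_T)$ for which the conclusion holds for every $f$. It is stable under addition, and closed by (C).

Take $t_0\in(t_1+L,t_2-L)$, and a point $x_0\in\omega'$ that has a ray as in Definition 3.1. It suffices to show that $\mathcal R$ contains all smooth functions supported near $(t_0,x_0)$. Indeed, these neighbourhoods cover $(t_1+L,t_2-L)\times\omega'$ up to a null set, and we conclude by a partition of unity and density.

*Step 1: unfolding.* Shift time so that the ray passes through $x_0$ at time $t_0$, with direction $\theta$. Let $\mathsf g_i$ be the composition of reflections that unfolds its $i$-th segment onto the line $x_0+(t-t_0)\theta$. Let $I_i$ be the time interval of that segment, slightly enlarged.

Let $u$ be a function on $\mathbb R^{1+d}$, supported in a sufficiently thin tube around the unfolded ray and vanishing near its ends. Define
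$$
u^\flat(t,x)=\sum_i\det(D\mathsf g_i)\,\mathbf 1_{I_i}(t)\,u(t,\mathsf g_ix),\qquad x\in\Omega .
$$
The reflections are flat and transversal, so each term vanishes in $\Omega$ near the ends of $I_i$. If $u$ is smooth, then $u^\flat$ is smooth, vanishes on $\partial\Omega$, and satisfies $\Box(u^\flat)=(\Box u)^\flat$, where $\Box=\partial_t^2-\Delta$. At most two terms overlap, and their directions of propagation then differ.

*Step 2: three wave packets.* Choose $a\in C_c^\infty(\mathbb R^d)$ with small support and $a=1$ near $0$. Choose a smooth $b(t)$, compactly supported in the open time interval of the ray and equal to $1$ except near its ends. For unit vectors $\vartheta$ near $\theta$, put
$$
\chi_\vartheta(t,x)=b(t)\,a\big(x-x_0-(t-t_0)\vartheta\big).
$$
We can arrange that the folded packet lies in $\omega$ whenever $b'\ne0$. For every smooth function $\Xi$,
$$
\Box\big(\chi_\vartheta\,\Xi(t-\vartheta\cdot x)\big)=2b'a\,\Xi'+(\Box\chi_\vartheta)\,\Xi .\tag{4.1}
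$$

Fix $\alpha\in\mathbb R$ and $(\nu,\eta)\in\mathbb R^{1+d}$ with $\kappa^2:=\nu+\eta\cdot\theta>0$. Since $d\ge2$, there is a unit vector $\theta^\perp$ orthogonal to $\theta$. For large $\lambda$ put
$$
k_1=\lambda\theta+\kappa\sqrt\lambda\,\theta^\perp,\qquad k_2=\lambda\theta-\kappa\sqrt\lambda\,\theta^\perp,\qquad k_3=2\lambda\theta+\eta .
$$
Let $\vartheta_j=k_j/|k_j|$ and $\phi_j=|k_j|t-k_j\cdot x+\alpha_j$, where $\alpha_1=\alpha$ and $\alpha_2=\alpha_3=0$. Since $|k_1|+|k_2|-|k_3|\to\kappa^2-\eta\cdot\theta=\nu$, we have
$$
\phi_1+\phi_2-\phi_3\longrightarrow\nu t+\eta\cdot x+\alpha\tag{4.2}
$$
locally uniformly.

Let $\pi$ be a smooth periodic function, and let a bar denote the mean over a period. Define
$$
h_\lambda=\Big(\sum_{j=1}^3\chi_{\vartheta_j}\,\pi\big(\lambda^{1/4}(t-\vartheta_j\cdot x)\big)\cos\phi_j\Big)^\flat .
$$
By (4.1), $\Box h_\lambda=v_\lambda+r_\lambda$, where $v_\lambda$ is supported in $(t_1,t_2)\times\omega$. Both $h_\lambda$ and $r_\lambda$ are bounded in $L^\infty$. We claim that, weakly-$*$ in $L^\infty$,

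$$
\begin{gathered}
h_\lambda\rightharpoonup0,\qquad r_\lambda\rightharpoonup0,\qquad h_\lambda^2\rightharpoonup\overline{\pi^2}\,\varrho,\\
h_\lambda^3\rightharpoonup\tfrac32\,\overline{\pi^3}\,\big(\chi_\theta^3\cos(\nu t+\eta\cdot x+\alpha)\big)^\flat,
\end{gathered}\tag{4.3}
$$

where $\varrho$ is bounded and independent of $\pi$.

To see this, expand the cosines. The amplitudes have first derivatives $O(\lambda^{1/4})$. By one integration by parts, a term tends weakly to zero if its linear phase has gradient of order at least $\sqrt\lambda$. This covers all terms of $h_\lambda$ and $r_\lambda$.

It also covers products of two or three factors that mix an incident and a reflected packet. In such a product one of the two directions occurs exactly once, and the two space-time directions are linearly independent. The gradient is therefore of order $\lambda$.

For a single direction, the phases $\phi_1-\phi_2$, $2\phi_1-\phi_3$ and $2\phi_2-\phi_3$ have gradients of order $\sqrt\lambda$. Only the constant terms of the square, and the term $\frac32\cos(\phi_1+\phi_2-\phi_3)$ of the cube, survive. In these we may replace $\vartheta_j$ by $\theta$ in the amplitudes, since $\lambda^{1/4}(\vartheta_j-\theta)\to0$. Periodic averaging and (4.2) give (4.3).

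*Step 3: the limit equation.* Apply the source $f+v_\lambda$. The function $w=y-h_\lambda$ has the same initial and final states as $y$, and solves
$$
w''+Aw+w^3+3h_\lambda w^2+3h_\lambda^2w=f-h_\lambda^3-r_\lambda .
$$
By (2.2), (C) and (4.3), the flow maps converge in the sense of (2.3) to that of
$$
w''+Aw+w^3+3\overline{\pi^2}\varrho\,w=f-\tfrac32\overline{\pi^3}\big(\chi_\theta^3\cos(\nu t+\eta\cdot x+\alpha)\big)^\flat .
$$
The sentinels converge modulo constants. Indeed, $\iint ch_\lambda w\to0$, and $\iint ch_\lambda^2$ does not depend on the initial state.

We can give $\overline{\pi^3}$ any real value while $\overline{\pi^2}\to0$. It suffices to use one bump of width $\delta$ and height of order $\delta^{-1/3}$ in each period. A second use of (C) shows that $\mathcal R$ contains every real multiple of
$$\big(\chi_\theta^3\cos(\nu t+\eta\cdot x+\alpha)\big)^\flat.$$
Evenness of the cosine and closedness of $\mathcal R$ remove the restriction $\nu+\eta\cdot\theta>0$. By the Stone–Weierstrass theorem, $(\chi_\theta^3u)^\flat\in\mathcal R$ for every continuous $u$. If $u$ is supported close to $(t_0,x_0)$, this function is $u$ itself. ∎

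### 4.2. Proof of Proposition 3.2

(i) Through $x\in\Omega$ draw a line orthogonal to $x$. In both directions it meets $\partial\Omega$ within distance $R$, and it lies in $\omega$ just before doing so.

(ii) We use a standard fact on billiards [10, Ch. 6]. In a polyhedron, almost every trajectory is defined for all times and is a flat ray on each bounded interval, and the flow preserves the Liouville measure.

Call an open set *accessible* if it ends a finite chain of lit sets starting from $\omega$. Every open set is lit from itself, so finite unions of accessible sets are accessible. A flat ray with endpoints in an open set persists under small perturbations. Hence any point of $\Omega$ on a flat ray whose endpoints lie in accessible sets has an accessible neighbourhood.

Let $O$ be the union of the accessible sets, and let $x\in\overline O\cap\Omega$. Take a ball $B\subset\Omega$ centred at $x$, and an accessible set $\omega'$ meeting $B$. Consider the open set of $(x',\theta)\in B\times\mathbb S^{d-1}$ such that $x'+t\theta\in\omega'\cap B$ for some $t>0$. It projects onto $B$.

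By Poincaré recurrence, almost every point of this set returns to it at arbitrarily large negative times. Its trajectory therefore visits $\omega'$ both in the past and in the future. So $O$ has full measure in $B$, and contains two points of $B$ that are symmetric about $x$. The segment joining them shows that $x\in O$. By connectedness, $O=\Omega$.

We next show that each $x_*\in\partial\Omega$ has a neighbourhood whose intersection with $\Omega$ is accessible. We argue by induction on the codimension $k$ of the face whose relative interior contains $x_*$. In coordinates $(x',x'')$ centred at $x_*$, the domain is locally $\mathbb R^{d-k}\times\Gamma$, where $\Gamma$ is a polyhedral cone.

For small $r$, the compact set
$$\overline\Omega\cap\{|x'|\le r,\ |x''|=r\}$$
meets only the interior and faces of lower codimension. It thus has a neighbourhood whose intersection with $\Omega$ is accessible.

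Consider trajectories starting in $\{|x'|<r,\ |x''|<r\}$ with $x'$ constant. Almost all of them are flat rays. Reflections in the faces of $\Gamma$ preserve the radial velocity, so these rays reach $|x''|=r$ within time $2r$, in both directions. The starting region is therefore accessible. Compactness of $\overline\Omega$ now shows that $\Omega$ is accessible. ∎

### 4.3. Proofs of the controllability and insensitizing results

*Proof of Theorem 3.3.* (i) Consider the sources $\xi+g$, where $g$ vanishes outside $(T_\omega,T-T_\omega)\times\Omega$. On the middle interval they are arbitrary, and its length exceeds $2R$. By Theorem 2.1(ii), the corresponding pairs for this interval are dense in $\mathcal P$.

The evolutions on the first and last intervals are fixed, and have weakly continuous inverses. Composing with them is therefore a bijection of $\mathcal P$, which is continuous by Lemma 2.2. So the pairs $(\mathcal S_T^{\xi+g},\Phi_T^{\xi+g})$ are dense in $\mathcal P$.

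Apply Proposition 4.1 successively to $(\omega_k,\omega_{k-1}),\dots,(\omega_1,\omega_0)$. The step from $\omega_i$ to $\omega_{i-1}$ enlarges the time support by $L_i$ at each end. We conclude that the pairs $(\mathcal S_T^{\xi+v},\Phi_T^{\xi+v})$, $v\in L^2((0,T)\times\omega)$, are dense in $\mathcal P$.

(ii) Apply Theorem 2.1(i) to $(\mathcal S^0_{T_\omega})^{-1}\circ F\circ(\mathcal S^0_{T_\omega})^{-1}$. Add a free evolution of length $T_\omega$ at each end, using Lemma 2.2, and localize the control as in (i). ∎

Corollary 3.4 is the case $F\equiv Y^T$, $\varphi\equiv0$. For Corollary 3.5, choose $N$ such that $P_N$ separates the initial states. Then take $F=G\circ P_N$, where $G$ is continuous and takes the prescribed values.

### 4.4. Proof of Theorem 3.6

(i) Let $u_j$ be the pointwise absolute value of $\lambda_j^{-1/2}e_j$. This sequence is bounded in $L^6$ and tends to zero in $L^2$. So, for fixed $u\in L^6$, the mixed terms in $\int(u+u_j)^6$ tend to zero. We can thus choose $j_1<j_2<\cdots$ with
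$$\Big\|\sum_{k\le N}u_{j_k}\Big\|_{L^6}^6\le CN.$$

The states $Y_N=MN^{-1/2}\sum_{k\le N}(0,e_{j_k})$ have norm $M$. The linear waves $\ell_N$ with these data are $O(N^{-1/3})$ in $L^\infty(0,T;L^6)$. The solutions of the cubic equation with data $\pm Y_N$ are $w_\pm\pm\ell_N$, where
$$
w_\pm''+Aw_\pm+(w_\pm\pm\ell_N)^3=f,\qquad(w_\pm,w_\pm')(0)=0 .
$$
The cube is locally Lipschitz from $L^6$ to $L^2$. By Gronwall's lemma and a continuity argument, $w_+$ and $w_-$ converge in energy to the same solution. The distance between the two final states therefore tends to $2M$.

(ii) Choose nonzero $u_1,u_2\in C_c^\infty(\Omega)$ whose supports are at distance greater than $T$, with $(u_1,0)\in B_M$. By finite speed of propagation, the data $0$ and $(u_1,0)$ give the same final state near $\operatorname{supp}u_2$, for every control. Hence the map $F(y,z)=\langle y,u_1\rangle(u_2,0)$ cannot be approximated. ∎

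## 5. Conclusion and perspectives

Under $(A)$ and $(G)$, one open-loop control removes an arbitrarily large uncertainty on the initial state of the cubic wave equation, up to any prescribed error in $\mathcal H_s$, $s<1$, and in a fixed time. The information on the initial state is not destroyed, since every flow map is injective. It is moved to frequencies at which its $\mathcal H_s$ norm is small.

Several questions remain open.

- We do not treat reflections on curved boundaries, where the packets may focus. In particular, we do not know whether (GCC) suffices in a general smooth domain.
- The construction of Section 4.1 needs a transverse direction, so it does not apply to localized controls in dimension one.
- Theorem 3.6 excludes the energy norm for balls, but not for compact sets of initial states.
- We do not know how the least cost of a control in Corollary 3.4 grows as $\varepsilon\to0$.

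## References

[1] A. Agrachev, A. Sarychev, *Navier–Stokes equations: controllability by means of low modes forcing*. J. Math. Fluid Mech. 7 (2005).

[2] A. Agrachev, A. Sarychev, *Control in the spaces of ensembles of points*. SIAM J. Control Optim. 58 (2020); arXiv:1907.00905.

[3] F. Alabau-Boussouira, *Insensitizing exact controls for the scalar wave equation and exact controllability of 2-coupled cascade systems of PDE's by a single control*. Math. Control Signals Systems 26 (2014); arXiv:1401.7323.

[4] C. Bardos, G. Lebeau, J. Rauch, *Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary*. SIAM J. Control Optim. 30 (1992).

[5] K. Beauchard, T. Perrin, E. Pozzoli, *Approximate controllability of a bilinear wave equation and minimum time*. arXiv:2601.19544.

[6] K. Beauchard, E. Pozzoli, *Small-time controllability of affine systems and quadratic Lie brackets*. arXiv:2611.02293.

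[7] T. Buckmaster, V. Vicol, *Nonuniqueness of weak solutions to the Navier–Stokes equation*. Ann. of Math. 189 (2019).

[8] R. Buffe, A. Duca, H. Parada, *Saturation on compact manifolds via Stone–Weierstrass type theorem, and forced nonlinear PDEs*. arXiv:2610.29914.

[9] T. Chambrion, *Simultaneous approximate tracking of density matrices for a system of Schrödinger equations*. arXiv:0902.3798.

[10] I. Cornfeld, S. Fomin, Ya. Sinai, *Ergodic Theory*. Springer (1982).

[11] J.-M. Coron, S. Guerrero, L. Rosier, *Null controllability of a parabolic system with a cubic coupling term*. SIAM J. Control Optim. 48 (2010).

[12] R. Dáger, *Insensitizing controls for the 1-D wave equation*. SIAM J. Control Optim. 45 (2006).

[13] B. Dehman, G. Lebeau, E. Zuazua, *Stabilization and control for the subcritical semilinear wave equation*. Ann. Sci. École Norm. Sup. 36 (2003).

[14] N. Dunford, J. Schwartz, *Linear Operators, Part I*. Interscience (1958).

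[15] L. Guth, *Symplectic embeddings of polydisks*. Invent. Math. 172 (2008).

[16] J.-L. Joly, G. Métivier, J. Rauch, *Diffractive nonlinear geometric optics with rectification*. Indiana Univ. Math. J. 47 (1998).

[17] R. Joly, C. Laurent, *A note on the global controllability of the semilinear wave equation*. arXiv:1209.2605.

[18] S. Kuksin, *Infinite-dimensional symplectic capacities and a squeezing theorem for Hamiltonian PDE's*. Comm. Math. Phys. 167 (1995).

[19] F. Lalonde, D. McDuff, *The geometry of symplectic energy*. Ann. of Math. 141 (1995).

[20] J.-L. Lions, *Quelques méthodes de résolution des problèmes aux limites non linéaires*. Dunod (1969).

[21] J.-L. Lions, *Remarques préliminaires sur le contrôle des systèmes à données incomplètes*. Actas del CEDYA, Universidad de Málaga (1989).

[22] S. Lloyd, S. Braunstein, *Quantum computation over continuous variables*. Phys. Rev. Lett. 82 (1999).

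[23] E. Pozzoli, *Small-time global approximate controllability of bilinear wave equations*. arXiv:2305.11794.

[24] D. Ruiz-Balet, E. Zuazua, *Neural ODE control for classification, approximation, and transport*. SIAM Rev. 65 (2023).

[25] L. Tebou, *Locally distributed desensitizing controls for the wave equation*. C. R. Math. Acad. Sci. Paris 346 (2008).

[26] L. Tebou, *Some results on the controllability of coupled semilinear wave equations: the desensitizing control case*. SIAM J. Control Optim. 49 (2011).

[27] D. Turaev, *Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps*. Nonlinearity 16 (2003).

[28] C. Zhang, *Internal control of systems of semilinear coupled 1-D wave equations*. arXiv:1705.01383.
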